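# A Rao–Blackwell Theorem for Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without privacy, any statistical procedure can be replaced by one that reads only a sufficient statistic. We determine when this remains true under differential privacy (DP), and at what cost. For every exponential family whose natural statistic takes finitely many values, we prove that Rao–Blackwellization turns any $\varepsilon$-DP mechanism into a $C\varepsilon$-DP function of the sufficient statistic, with exactly the same output law under every parameter. The constant does not depend on the sample size, the privacy budget, or the task. Among lattice and continuous families, no others admit such a constant. For every bounded family of either type, we also find the sharp asymptotic factor in the high-privacy regime. It is the Lebesgue constant of least-squares regression on the natural statistic. A soft conditioning scheme attains this factor for all mechanisms at once, and a test between two simple hypotheses shows that it cannot be improved.

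## 1 Introduction

Differential privacy requires that replacing one record barely changes the distribution of an algorithm's output (Dwork et al., 2006). In an exponential family, a common way to meet this requirement is to add up the sufficient statistics of the records and randomize the total. The design is attractive because a total can be maintained in a stream or aggregated over a network, and the records can then be discarded.

The classical justification for discarding them is the sufficiency principle. Given the total, one can draw a fresh dataset from its conditional law and run any procedure on that dataset. This reproduces the procedure's output distribution under every parameter (Lehmann and Casella, 1998, Chapter 1).

That argument says nothing about privacy. Changing one real record changes the conditional law of all the resampled records together. A private procedure might therefore stop being private when it is Rao–Blackwellized, and an analyst who keeps only the total might lose private inferences that were possible before.

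To our knowledge, a reduction valid for all private procedures has been established only when the total is equivalent to the empirical distribution, as it is for Bernoulli data (Awan and Slavković, 2018). We have not seen the general question posed as a formal conjecture, but it underlies every method based on perturbing sufficient statistics. This paper answers it for lattice and continuous exponential families of any dimension.

### 1.1 Main Results

**Notation.** We write $|\cdot|$ for the Euclidean norm, $e_y$ for a standard basis vector, and $\mathrm{TV}$ for total variation distance. The Laplace distribution with scale $b$ is $\mathrm{Lap}(b)$, and $\mathbb N$ includes zero.

**Setting (Section 2).** The data are $n$ independent records from an exponential family $P_\theta$ with natural statistic $\xi$. A mechanism is *aggregate* if it depends on the data only through $T=\sum_i\xi(X_i)$. We ask what privacy budget an aggregate mechanism needs in order to reproduce an arbitrary $\varepsilon$-DP mechanism.

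**Contributions (Sections 3 and 4).** Let $\Lambda(\theta)$ be the largest factor by which least-squares regression on $\xi$ under $P_\theta$ can enlarge the range of a bounded function.

> **Informal Theorem.** A lattice or continuous exponential family admits an exact reduction to aggregate mechanisms, at a constant-factor cost in privacy, if and only if $\xi$ takes finitely many values. If $\xi$ is bounded and the output law need only be matched asymptotically near $\theta$, then the optimal factor is $\Lambda(\theta)$ whenever $(\log n)/n\ll\varepsilon\ll n^{-1/2}$.

The second statement allows an additive privacy parameter that is exponentially small in $n\varepsilon$. Its range of budgets is the one in which privacy noise dominates sampling noise.

**Table 1.** The factor by which the privacy budget must grow.

| Family | Sharp asymptotic factor at $\theta=0$ | Best exact factor for all $n,\varepsilon,\theta$ |
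|---|---|---|
| All distributions on $k$ symbols | $1$ | $1$ |
| $d$ independent bits | $(1+o(1))\sqrt{2d/\pi}$ | $d$ |
| Any log-linear model with integer statistics on a finite set | $\Lambda(0)$ | finite |
| Densities $\propto e^{\theta x}$ on $[0,1]$ | $3/2$ | $\infty$ |
| Trigonometric log-densities of degree $q$ | $\frac4{\pi^2}\log q+O(1)$ | $\infty$ |
| Gaussian location, Poisson | $\infty$ | $\infty$ |

### 1.2 Related Work

**Sufficient statistic perturbation** is a standard route to private inference (Foulds et al., 2016; Bernstein and Sheldon, 2018; Asiaee and Pal, 2026). These works analyze particular aggregate mechanisms. We compare the whole class of aggregate mechanisms with the class of all private mechanisms. Hillebrand et al. (2026) apply the classical Rao–Blackwell theorem to already privatized data, where privacy is preserved by post-processing.

**Reductions to simpler mechanisms** are known in special cases. Awan and Slavković (2018) use symmetrization to reduce private tests to the empirical distribution, and hence to the count for binary data. Ghosh et al. (2012) reduce mechanisms for one counting query to functions of the count. Nikolov and Tang (2024) reduce unbiased private mean estimation to additive noise. Theorem 1 covers every task and every finite model, including models in which $T$ discards most of the histogram.

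**Clipping** is known to help. Optimal private tests clamp the log-likelihood ratio (Canonne et al., 2019), and private learners for product distributions truncate individual records (Kamath et al., 2019). These results indicate that access to the records can matter. Theorems 2 and 3 determine the largest asymptotic advantage that such access can give.

**Conditional sampling** in discrete exponential families was developed by Diaconis and Sturmfels (1998). Our exact result uses the sign-compatible decompositions of Graver (1975) and the entropy argument for transport inequalities of Bobkov and Götze (1999). Our soft conditioning is related to approximate co-sufficient sampling (Barber and Janson, 2022), and its analysis is a Stein-type cancellation. The lower bound uses the familiar combination of coupling and group privacy (Acharya et al., 2018), applied to totals rather than datasets.

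## 2 Sufficiency and Privacy in Exponential Families

### 2.1 The Statistical Model

Let $\xi:\mathcal X\to\mathbb R^d$ be measurable, and let
$$P_\theta(dx)=\exp\big(\langle\theta,\xi(x)\rangle-\psi(\theta)\big)\,h(dx).$$
The parameter ranges over the interior $\Omega$ of the natural parameter space, assumed nonempty. Write $m(\theta)$ and $\Sigma_\theta$ for the mean and covariance of $\xi$, and assume that $\Sigma_\theta$ is nonsingular.

We use the following standard facts (Brown, 1986). The map $m$ is a diffeomorphism onto an open set and has Jacobian $\Sigma_\theta$. If $\xi$ is bounded, then $\Omega=\mathbb R^d$ and $m(\Omega)$ is convex. The statistic $T$ is complete and sufficient.

Let $K=\xi(\mathcal X)$, and let $K^{(r)}$ be the set of sums of $r$ elements of $K$. When $K$ is countable, we assume that each of its points has positive probability. We call the family

- *lattice* if $K\subseteq\mathbb Z^d$;
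- *continuous* if the law of $\xi$ has no atoms and some $K^{(r)}$ has nonempty interior.

These two conditions are used only for lower bounds. Some condition is needed there, because a sum of rationally independent numbers encodes the entire histogram.

### 2.2 Aggregate Mechanisms

Datasets $\mathbf x,\mathbf x'\in\mathcal X^n$ are *adjacent* if they differ in one record. For $\varepsilon>0$, a mechanism $M$ is $(\varepsilon,\delta)$-DP if
$$\Pr[M(\mathbf x)\in E]\le e^\varepsilon\Pr[M(\mathbf x')\in E]+\delta$$
for all adjacent datasets and all events $E$. It is $\varepsilon$-DP if $\delta=0$.

Aggregate mechanisms are held to this same worst-case definition. The statistical model is used only to compare output laws.

### 2.3 The Lebesgue Constant

For $\Delta\in K-K$, define
$$s_{\theta,\Delta}(y)=\langle\Sigma_\theta^{-1}\Delta,\ \xi(y)-m(\theta)\rangle,\qquad
\Lambda(\theta)=\sup_{\Delta\in K-K}\tfrac12\,\mathbb E_\theta|s_{\theta,\Delta}|. \tag{1}$$
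The function $s=s_{\theta,\Delta}$ is the score for moving the mean in direction $\Delta$. It satisfies
$$\mathbb E_\theta s=0,\qquad \mathbb E_\theta[s\,(\xi-m(\theta))]=\Delta,\qquad \sup_{0\le f\le1}|\mathbb E_\theta[fs]|=\tfrac12\mathbb E_\theta|s|. \tag{2}$$

Let $\Pi_\theta$ be the orthogonal projection in $L^2(P_\theta)$ onto affine functions of $\xi$. For $\Delta=\xi(x')-\xi(x)$, we have $\Pi_\theta f(x')-\Pi_\theta f(x)=\mathbb E_\theta[fs]$. Thus $\Lambda(\theta)$ is the operator norm of $\Pi_\theta$ for the seminorm $\sup f-\inf f$.

If $\xi$ is bounded, then $\Lambda$ is finite and continuous. If $\xi$ is unbounded, then $\Lambda\equiv\infty$, since $\Delta\mapsto\mathbb E_\theta|s_{\theta,\Delta}|$ extends to a norm on $\mathbb R^d$.

## 3 Exact Reduction to the Sufficient Statistic

We begin with the classical construction. It averages the output distribution of a mechanism, so the mechanism's own randomness is retained.

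> **Algorithm 1: Rao–Blackwellization of $M$**
>
> Given $T=t$, draw $\mathbf X^*$ from the conditional law of the dataset given $T=t$, and output $M(\mathbf X^*)$.

The conditional law does not involve $\theta$. Algorithm 1 therefore has the same output law as $M$ under every $P_\theta^n$. When $K$ is finite, completeness shows that it is the only aggregate mechanism with this property.

**Theorem 1 (Private Rao–Blackwell Theorem).** *Suppose that $K$ is finite. There is a constant $C\ge1$, depending only on $K$, such that the following hold for every $n$ and every base measure.*

1. *If $M$ is $(\varepsilon,\delta)$-DP, then Algorithm 1 is $\big(C\varepsilon,\ \frac{e^{C\varepsilon}-1}{e^\varepsilon-1}\delta\big)$-DP.*
2. *If a statistic $f$ changes by at most $b$ between adjacent datasets, then $\mathbb E[f\mid T]$ changes by at most $Cb$.*

*Proof Sketch.* Given $T$, the histogram is a vector of independent Poisson counts conditioned to lie in a coset of a lattice. Removing one record of type $y$ from the total amounts to size-biasing the count $u_y$. It therefore suffices to show that reweighting by an output probability of $M$ changes $\mathbb Eu_y$ by a factor $e^{O(\varepsilon)}$.

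We condition on $u_y$ and use induction on the number of symbols, which makes the reweighting one-dimensional. Its effect is then controlled by the inequality $\operatorname{Var}u_y=O(\mathbb Eu_y)$. We prove this inequality uniformly over cosets by moving two independent histograms toward each other. See Appendix A.1. $\square$

No normal approximation is involved. This matters because privacy must also hold for totals that force some counts to be small or zero.

**Remark on other finite models.** Any model with positive probabilities on a finite set lies inside the exponential family generated by its log-likelihood ratios. The total for that family is minimal sufficient for the model. Theorem 1 thus applies to the minimal sufficient statistic of every such model.

The next two consequences are proved in Appendix A.2. Both assume that $K$ is finite and $\varepsilon\le1$.

**Corollary 1 (Sample Complexity).** *For every $(\varepsilon,\delta)$-DP mechanism on $n$ records, there is an $(\varepsilon,\delta)$-DP aggregate mechanism on $\lceil2Cn\rceil$ records with the same output law under every $\theta$.*

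**Corollary 2 (Private Lehmann–Scheffé Theorem).** *Suppose that a real parameter $\tau(\theta)$ has an unbiased $\varepsilon$-DP estimator whose variance on each fixed dataset is at most $v$. Let $\hat\tau(T)$ be the non-private minimum variance unbiased estimator. Then $\hat\tau(T)+\mathrm{Lap}(2C\sqrt v)$ is unbiased and $\varepsilon$-DP, with variance $\operatorname{Var}_\theta\hat\tau+8C^2v$.*

Adding Laplace noise to the classical estimator thus gives the least sampling variance and, up to a constant, the least worst-case noise variance.

## 4 The Sharp Price of Sufficiency

### 4.1 Simulation by Soft Conditioning

Now let $\xi$ be any bounded statistic, and let $\Theta\subset\mathbb R^d$ be compact. Define
$$g(z)=e^{-\sqrt{1+|z|^2}},\qquad D(t)=\frac{\operatorname{dist}(t,\,n\,m(\Theta))}{\operatorname{diam}K}.$$
The following sampler has parameters $\rho,\gamma,\sigma>0$. Its first step rejects totals that are far from the model.

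> **Algorithm 2: Soft Conditioning**
>
> 1. Given $T=t$, output $\bot$ if $D(t)>n\rho$ or if $D(t)+\mathrm{Lap}(1/(\gamma\varepsilon))>n\rho/2$.
> 2. Otherwise, let $\vartheta(t)=m^{-1}(t/n)$ and output a dataset $\mathbf X^*$ with law proportional to
> $$g\!\left(\frac{T(\mathbf x)-t}{\sigma\sqrt n}\right)P^n_{\vartheta(t)}(d\mathbf x).$$

We set $M(\bot)=\bot$. Only $M(\mathbf X^*)$ is released.

**Theorem 2 (Upper Bound).** *Let $\xi$ be bounded, let $\Theta$ be compact, and let $c>\max_\Theta\Lambda$. Suppose that $\varepsilon_n\to0$ and $n\varepsilon_n\to\infty$. There are parameters for Algorithm 2 and a constant $a>0$ such that:*

1. *The law of its output under $P_\theta^n$ is within total variation distance $o(1)$ of $P_\theta^n$, uniformly in $\theta\in\Theta$.*
2. *For all large $n$ and every $(\varepsilon_n,\delta)$-DP mechanism $M$, the aggregate mechanism $M(\mathbf X^*)$ is $(c\varepsilon_n,\ c\delta+e^{-an\varepsilon_n})$-DP.*

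*Proof Sketch.* Moving $t$ changes both the fitted parameter and the center of the weight $g$. By the second identity in (2), their effects through $g$ cancel to first order. What remains is the correlation between a score and the output probability of $M$, one record at a time. The third identity in (2) bounds its relative size by $(e^\varepsilon-1)\Lambda$. Accuracy follows from the central limit theorem. See Appendix A.3. $\square$

### 4.2 A Matching Lower Bound

**Theorem 3 (Lower Bound).** *Let the family be lattice or continuous, let $\theta_0\in\Omega$, and let $0<c<\Lambda(\theta_0)$. Suppose that $n\varepsilon_n\to\infty$ and $\sqrt n\,\varepsilon_n\to0$. There are $\theta_n\to\theta_0$ and $0<\alpha<e^{-c}/2$ such that, for testing $\theta_0$ against $\theta_n$:*

1. *Some $\varepsilon_n$-DP tests have level tending to $\alpha$ and power tending to $1/2$.*
2. *All $(c\varepsilon_n,o(\varepsilon_n))$-DP aggregate tests of level at most $\alpha+o(1)$ have power at most $e^c\alpha+o(1)$.*

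*Proof Sketch.* Move the expected total by about $\Delta/\varepsilon_n$, where $\Delta$ nearly attains (1). Typical totals under the two hypotheses are then joined by $(1+o(1))/\varepsilon_n$ single-record changes, which limits every aggregate test. However, the number of records with positive score moves by nearly $\Lambda(\theta_0)/\varepsilon_n$. A noisy count of those records therefore gives a stronger test. See Appendix A.4. $\square$

**Tightness.** If $n\varepsilon_n/\log n\to\infty$, then $e^{-an\varepsilon_n}=o(\varepsilon_n)$. Theorems 2 and 3 therefore match throughout $(\log n)/n\ll\varepsilon_n\ll n^{-1/2}$. When $\Theta$ is the closure of a bounded open set, the optimal factor is exactly $\max_\Theta\Lambda$.

Theorem 3 also gives the converse to Theorem 1, proved in Appendix A.5.

**Corollary 3 (Characterization).** *For a lattice or continuous family, the following are equivalent.*

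1. *There is a constant $C$ such that, for all $n$ and $\varepsilon$, every $\varepsilon$-DP mechanism has a $C\varepsilon$-DP aggregate counterpart with the same output law under every $\theta\in\Omega$.*
2. *The set $K$ is finite.*

## 5 Worked Examples

**Unrestricted distributions.** For the family of all positive distributions on $k$ symbols, $\Pi_\theta$ is the identity and Algorithm 1 is a random permutation. Both factors equal one.

**Independent bits.** At the uniform law on $\{\pm1\}^d$, formula (1) gives
$$\Lambda=\mathbb E|Y_1+\dots+Y_d|\sim\sqrt{2d/\pi}.$$
To find the exact factor, code the bits as $0,1$, give each mean $p$, and take $\Delta=(1,\dots,1)$. The all-zero record alone contributes $d(1-p)^{d-1}$ to $\mathbb E s_-=\frac12\mathbb E|s|$. Letting $p\to0$ in Theorem 3 shows that the exact factor is at least $d$.

Conversely, given $T$, the columns are independent uniformly random subsets of prescribed sizes. For adjacent datasets, the resampled columns can be coupled to differ in at most one entry each. Group privacy shows that the factor $d$ suffices.

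**One parameter.** For $d=1$,
$$\Lambda(\theta)=\frac{\operatorname{diam}(K)\;\mathbb E_\theta|\xi-m(\theta)|}{2\operatorname{Var}_\theta\xi}.$$
For $\xi(x)=x$ at the uniform law on $[0,1]$, this equals $3/2$.

**Trigonometric log-densities.** Let $\xi(x)=(\sqrt2\cos jx,\sqrt2\sin jx)_{j\le q}$ on the circle. At the uniform law, $s(y)=D_q(y-x')-D_q(y-x)$, where $D_q$ is the Dirichlet kernel. Hence $\Lambda\le\mathbb E|D_q|$.

Since $|D_q|\le\sqrt2$ on the half-circle opposite its peak, antipodal points $x,x'$ attain this bound up to $O(1)$. The classical estimate $\mathbb E|D_q|=\frac4{\pi^2}\log q+O(1)$ (Zygmund, 1959, Chapter II) gives the entry in Table 1.

## 6 Discussion and Conclusion

**Interpretation.** An aggregate mechanism sees a bounded score only through its regression on $\xi$. Regression reduces variance, which is the classical benefit of sufficiency. It can also enlarge the range, and privacy noise must scale with the range. Theorem 2 shows that this enlargement accounts for the entire asymptotic loss, even for mechanisms that are not based on sums of scores.

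**Limitations and Extensions.** The constant obtained in Theorem 1 is very large, and we do not determine its best value in general. We make no claim that the samplers are computationally efficient. Theorem 2 holds for a fixed family as $n\to\infty$ and introduces a small additive privacy parameter. Corollary 3 does not classify families that mix atoms with a continuous part.

**Conclusion.** In a fixed finite model, keeping only the sufficient statistic costs a private analyst at most a constant factor in samples, for every task. In lattice or continuous families with infinitely many values, no constant factor in the privacy budget suffices uniformly. In both cases, the local price is the Lebesgue constant (1).

# Supplementary Material

## A Proofs

Call a positive function $f$ on datasets *$\varepsilon$-stable* if $f(\mathbf x)\le e^\varepsilon f(\mathbf x')$ for all adjacent pairs. If $M$ is $(\varepsilon,\delta)$-DP, then
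$$f(\mathbf x)=\Pr[M(\mathbf x)\in E]+b\quad\text{is $\varepsilon$-stable for every } b>\frac{\delta}{e^\varepsilon-1}. \tag{3}$$
Suppose that a sampler has the following property on a pair of inputs: the expectation of every $\varepsilon$-stable function of its output changes by a factor of at most $e^{\varepsilon'}$. Apply this to (3) and let $b$ decrease to its limit. The sampler followed by $M$ then satisfies the DP inequality on that pair, with parameters
$$\Big(\varepsilon',\ \frac{e^{\varepsilon'}-1}{e^\varepsilon-1}\,\delta\Big). \tag{4}$$

### A.1 Proof of Theorem 1

Let $L$ be a subgroup of $\{w\in\mathbb Z^k:\sum_yw_y=0\}$, and let $h_1,\dots,h_k>0$. For $v\in\mathbb N^k$, define the finite *fiber* $[v]=(v+L)\cap\mathbb N^k$ and the probability measure
$$\mu_v(u)\propto\prod_y\frac{h_y^{u_y}}{u_y!},\qquad u\in[v].$$
Write $\bar F(v)=\mathbb E_{\mu_v}F$. Call $F>0$ *$\eta$-log-Lipschitz* if $|\log F(u)-\log F(u')|\le\eta\|u-u'\|_1$ for all $u,u'$ in its domain.

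**Proposition 1.** *There is a constant $C_L$, independent of $h$, such that if $F$ is $\eta$-log-Lipschitz on $\mathbb N^k$, then $\bar F$ is $C_L\eta$-log-Lipschitz on $\mathbb N^k$.*

Write $z\sqsubseteq w$ if each $z_y$ lies between $0$ and $w_y$. By Dickson's lemma, applied in each orthant, every subset of $\mathbb Z^k$ has finitely many $\sqsubseteq$-minimal elements. Let $\mathcal G_0$ be the set of minimal elements of $L\setminus\{0\}$, and let $\mathcal G_y$ be the set of minimal elements of $e_y+L$. Put
$$B=1+\sum_{y=0}^k\sum_{z\in\mathcal G_y}\|z\|_1,\qquad V=11(6B+1)^k.$$
Repeatedly subtracting a minimal element shows that every $w\in L$ has a decomposition
$$w=\sum_{z\in\mathcal G_0,\ z\sqsubseteq w}n_z\,z,\qquad n_z\in\mathbb N. \tag{5}$$

We need three lemmas. The first handles large $\eta$.

**Lemma 1.** *If $v,v'\in\mathbb N^k$ differ by $\pm e_y$ and $F$ is $\eta$-log-Lipschitz, then $\bar F(v)\le Be^{B\eta}\bar F(v')$.*

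*Proof.* For each $u\in[v]$ and $u'\in[v']$, choose $z\in\pm\mathcal G_y$ with $z\sqsubseteq u-u'$, where the sign is that of $v-v'$. Then $u-z\in[v']$ and $u'+z\in[v]$.

In each coordinate, this move preserves the sum of the two counts and does not increase their absolute difference. The product of their factorials therefore does not increase, so
$$\mu_v(u)\mu_{v'}(u')F(u)\le e^{B\eta}\,\mu_{v'}(u-z)\,\mu_v(u'+z)\,F(u-z).$$
Each image pair has at most $|\mathcal G_y|\le B$ preimages. Summing over $u,u'$ proves the claim. $\square$

**Lemma 2.** *For all $h$, $v$, and $y$, we have $\operatorname{Var}_{\mu_v}u_y\le V\,\mathbb E_{\mu_v}u_y$.*

*Proof.* Draw $u,u'$ independently from $\mu_v$, and set $S=u+u'$ and $w=u-u'\in L$. Given $S$, the vector $w$ ranges over those values for which $(S\pm w)/2\in[v]$, and
$$\Pr(w\mid S)\propto\prod_xb_{S_x}(w_x),\qquad b_r(j)=\binom r{(r+j)/2}.$$
For $0\le j\le r-2$ with $j\equiv r\pmod 2$, put $a=(j+1)/(r+1)$. Then
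$$\frac{b_r(j+2)}{b_r(j)}=\frac{1-a}{1+a}\le e^{-2a}.$$
It follows that
$$b_r(j)\,e^{j^2/(2r+2)}\ \text{ is nonincreasing in }|j|. \tag{6}$$

Fix a decomposition (5) for each $w$, and define
$$w^\circ=\sum_z\lfloor n_z/4\rfloor z,\qquad w'=w-2w^\circ.$$
The vector $w'$ is a possible value given $S$, since it corresponds to the pair $(u-w^\circ,\,u'+w^\circ)$. Moreover,
$$w'\sqsubseteq w,\qquad \|2w'-w\|_\infty\le3B.$$
In particular, each $w'$ has at most $(6B+1)^k$ preimages.

Suppose that $|w_y|\ge6B$. Then $|w_y'|\le\frac34|w_y|$ and $S_y\ge1$. Applying (6) in every coordinate gives
$$\frac{\Pr(w'\mid S)}{\Pr(w\mid S)}\ge\exp\!\Big(\frac{7w_y^2}{32(S_y+1)}\Big)\ge\frac{w_y^2}{10S_y}.$$
Such vectors therefore contribute at most $10(6B+1)^kS_y$ to $\mathbb E[w_y^2\mid S]$.

All other vectors satisfy $w_y^2\le6BS_y$, because $|w_y|\le S_y$. Thus $\mathbb E[w_y^2\mid S]\le VS_y$. The lemma follows from $\mathbb Ew_y^2=2\operatorname{Var}u_y$ and $\mathbb ES_y=2\mathbb Eu_y$. $\square$

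**Lemma 3.** *Let $p$ be the law of $J=u_y$ under $\mu_v$, with mean $N>0$. Let $\phi$ be $\tau$-log-Lipschitz on the support of $p$, where $0<\tau\le1/(2V)$, and let $q\propto\phi p$. Then $|\mathbb E_qJ-N|\le11V\tau N$.*

*Proof.* Let $\chi(\lambda)=\log\mathbb E_pe^{\lambda J}$. Tilting by $e^{\lambda J}$ only replaces $h_y$ by $h_ye^\lambda$, so Lemma 2 gives $0\le\chi''\le V\chi'$ everywhere. For $|\lambda|\le1/V$, it follows that $\chi'(\lambda)\le eN$, and hence
$$\chi(\lambda)+\chi(-\lambda)\le eVN\lambda^2.$$

Let $f$ be $1$-Lipschitz on the support of $p$, and let $J'$ be an independent copy of $J$. Jensen's inequality and symmetry give, for $|\lambda|\le1/V$,
$$\mathbb E_pe^{\lambda(f-\mathbb E_pf)}\le\mathbb E\cosh\big(\lambda(f(J)-f(J'))\big)\le\mathbb E\cosh\big(\lambda(J-J')\big)\le e^{eVN\lambda^2}.$$

Let $W$ be the supremum of $\mathbb E_qf-\mathbb E_pf$ over such $f$. It is finite because the support is finite. By Jensen's inequality again,
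$$\mathrm{KL}(q\|p)=\mathbb E_q\log\phi-\log\mathbb E_p\phi\le\mathbb E_q\log\phi-\mathbb E_p\log\phi\le\tau W.$$
The entropy inequality $\mathbb E_qH\le\mathrm{KL}(q\|p)+\log\mathbb E_pe^H$ now yields
$$\lambda W\le\tau W+eVN\lambda^2\qquad(0<\lambda\le1/V).$$
Taking $\lambda=2\tau$ gives $W\le4eV\tau N\le11V\tau N$. Apply this to $f(j)=\pm j$. $\square$

*Proof of Proposition 1.* We use induction on $k$. If $k=1$, the fibers are singletons and $C_L=1$.

For $k\ge2$, regard $L_y=\{w\in L:w_y=0\}$ as a subgroup of $\mathbb Z^{k-1}$. Let $C'\ge1$ be a valid constant for all the $L_y$. It suffices to compare $\bar F(v)$ with $\bar F(v-e_y)$ when $v_y\ge1$ and $\eta>0$. Define
$$\phi(j)=\mathbb E_{\mu_v}[F\mid u_y=j].$$

*Step 1: $\phi$ is log-Lipschitz.* Take $u,u'\in[v]$ with $u_y=j$ and $u'_y=j'$. Decompose $u'-u$ as in (5), and keep only the summands with nonzero $y$-coordinate. There are at most $|j-j'|$ of them, counted with multiplicity. Adding them to $u$ gives $u''\in[v]$ with
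$$u_y''=j',\qquad\|u''-u\|_1\le B|j-j'|.$$

Conditional on the $y$-coordinate being $j$ or $j'$, the other coordinates follow the $L_y$-fiber measure of $u_{-y}$ or $u''_{-y}$, respectively. The induction hypothesis gives
$$|\log\phi(j)-\log\phi(j')|\le\eta|j-j'|+C'\eta\|u_{-y}-u''_{-y}\|_1\le\tau|j-j'|,$$
where $\tau=C'B\eta$.

*Step 2: size-biasing.* The elements of $[v]$ with positive $y$-coordinate form the set $[v-e_y]+e_y$. Since $u_y/u_y!=1/(u_y-1)!$,
$$\mathbb E_{\mu_v}[u_yF(u)]=N\,\mathbb E_{\mu_{v-e_y}}[F(u+e_y)],\qquad N=\mathbb E_{\mu_v}u_y>0.$$
With $q$ as in Lemma 3, the left side equals $\bar F(v)\,\mathbb E_qJ$. Consequently,
$$|\log\bar F(v-e_y)-\log\bar F(v)|\le\eta+\big|\log(\mathbb E_qJ/N)\big|. \tag{7}$$

*Step 3: the two ranges of $\eta$.* If $22V\tau\le1$, Lemma 3 bounds the right side of (7) by $\eta+22V\tau$. Otherwise, Lemma 1 bounds the left side by
$$B\eta+\log B\le B\eta+22V\tau B.$$
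In both cases, $C_L=23VB^2C'$ suffices. $\square$

*Proof of Theorem 1.* Write $K=\{\xi_1,\dots,\xi_k\}$ and $h_y=h(\xi^{-1}(\xi_y))$. Take
$$L=\Big\{w\in\mathbb Z^k:\ \sum_yw_y=0,\ \sum_yw_y\xi_y=0\Big\}.$$
If the observed histogram of $\xi$-values is $v$, then the histogram of $\mathbf X^*$ has law $\mu_v$. Given that histogram, the labels are uniformly arranged, and each record is drawn from $h$ conditioned on its label.

Let $f$ be $\varepsilon$-stable, and let $F(u)$ be its conditional mean given histogram $u$. Datasets with histograms $u$ and $u-e_y+e_x$ can be coupled to be adjacent: choose a uniformly random record with label $y$ and redraw it with label $x$. Hence $F$ is $(\varepsilon/2)$-log-Lipschitz on histograms of size $n$. Extend it to $\mathbb N^k$, with the same constant, by
$$F(u)=\min_{u':\ \|u'\|_1=n}F(u')\,e^{\varepsilon\|u-u'\|_1/2}.$$

Histograms of adjacent datasets are at distance at most two. By Proposition 1, $\mathbb E[f\mid T]$ is $C_L\varepsilon$-stable. Part 1 follows from (4), with $C=C_L$.

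For part 2, apply this conclusion to the $\eta b$-stable function $e^{\eta f}$. Take logarithms, divide by $\eta$, and let $\eta\to0$. $\square$

### A.2 Proofs of Corollaries 1 and 2

*Corollary 1.* Let $N=\lceil2Cn\rceil$, and run the given mechanism on $n$ of the $N$ records, sampled without replacement. This preserves its output law under the model. By amplification by subsampling (Balle et al., 2018), the resulting mechanism has privacy parameters
$$\Big(\log\big(1+\tfrac nN(e^\varepsilon-1)\big),\ \tfrac nN\delta\Big).$$
It is therefore $(\varepsilon/C,\ \delta/(2C))$-DP. Apply Theorem 1 and use $(e^\varepsilon-1)/(e^{\varepsilon/C}-1)\le2C$. $\square$

*Corollary 2.* Let $M$ be the given estimator, and let $f(\mathbf x)=\mathbb EM(\mathbf x)$. For adjacent datasets, the likelihood ratio $R$ of $M(\mathbf x')$ to $M(\mathbf x)$ lies in $[e^{-\varepsilon},e^\varepsilon]$. Thus
$$|f(\mathbf x')-f(\mathbf x)|=\big|\mathbb E[(M(\mathbf x)-f(\mathbf x))(R-1)]\big|\le2\varepsilon\sqrt v.$$
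The Lehmann–Scheffé theorem gives $\hat\tau=\mathbb E[f\mid T]$. By Theorem 1, its sensitivity is at most $2C\varepsilon\sqrt v$. The Laplace mechanism completes the proof. $\square$

### A.3 Proof of Theorem 2

Fix $c_0,c_1$ with $\max_\Theta\Lambda<c_0<c_1<c$, and set $\gamma=c-c_1$. Choose $\rho>0$ so that the closed neighborhood $U$ of $m(\Theta)$ of radius $2\rho\operatorname{diam}K$ lies in $m(\Omega)$, and so that $\Lambda\le c_0$ on $m^{-1}(U)$. Implicit constants below depend only on the family and $U$.

**Accuracy.** First fix $\sigma\in(0,1]$. By compactness, it suffices to consider parameters $\theta_n\to\theta$ in $\Theta$. Under $P^n_{\theta_n}$, the vector
$$A_n=\frac{T-nm(\theta_n)}{\sqrt n}$$
converges in law to $N(0,\Sigma_\theta)$. Let $\varphi$ be the density of this limit.

We have $D(T)=O_P(\sqrt n)$, and the Laplace scale in the first step is $o(n)$. Omitting the noisy comparison therefore changes the output law by $o(1)$.

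With that comparison omitted, consider the density of the output with respect to $P^n_{\theta_n}$. At a dataset with total $nm(\theta_n)+\sqrt n\,b$, it equals
$$r_n(b)=\mathbb E\left[\mathbf 1\{D(T)\le n\rho\}\ \frac{\ell_n(A_n,b)\,g((b-A_n)/\sigma)}{z_n(A_n)}\right].$$
Here $\ell_n(a,b)$ is the likelihood ratio of the parameter $m^{-1}(m(\theta_n)+a/\sqrt n)$ to $\theta_n$ at that dataset, and $z_n(a)$ is the sampler's normalizing constant.

Taylor expansion of $\psi$ and the central limit theorem for bounded triangular arrays give, uniformly for $a,b$ in compact sets,
$$\ell_n(a,b)\to\frac{\varphi(b-a)}{\varphi(b)},\qquad z_n(a)\to z:=\int\varphi(w)\,g(w/\sigma)\,dw.$$
Let $\kappa(w)=\varphi(w)g(w/\sigma)/z$, which is a probability density. By Skorokhod representation and Fatou's lemma, whenever $b_n\to b$,
$$\liminf_n r_n(b_n)\ge\frac{(\varphi*\kappa)(b)}{\varphi(b)}.$$

The total variation distance from $P^n_{\theta_n}$ is $\mathbb E(1-r_n(A_n))_+$. By the reverse Fatou lemma, its limit superior is at most
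$$\mathrm{TV}(\varphi*\kappa,\varphi)=O\Big(\int|w|\,\kappa(w)\,dw\Big)=O(\sigma).$$
The last step uses
$$\int|w|\varphi(w)g(w/\sigma)\,dw=O(\sigma^{d+1}),\qquad z\ge\sigma^d\int\varphi g.$$

A diagonal argument now gives $\sigma_n\to0$ slowly enough that part 1 holds and $\sigma_n^2n\varepsilon_n\to\infty$.

**Privacy of the second step.** Write $\varepsilon=\varepsilon_n$, $\beta=1/(\sigma_n\sqrt n)$, and $G(z)=g(\beta z)$. Then $\beta^2=o(\varepsilon)$, and direct differentiation gives
$$|\nabla G|\le\beta G,\qquad\|\nabla^2G\|\le2\beta^2G. \tag{8}$$

For an $\varepsilon$-stable function $f$ and $t/n\in U$, define
$$Z_f(t)=\mathbb E_{\vartheta(t)}\big[f(\mathbf X)\,G(T(\mathbf X)-t)\big].$$
The expectation of $f$ under the second step of Algorithm 2 is $Z_f(t)/Z_1(t)$.

Fix $\Delta\in K-K$ and put $s=s_{\vartheta(t),\Delta}$. Since $\partial_\Delta\vartheta=\Sigma_\vartheta^{-1}\Delta/n$,
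$$\partial_\Delta Z_f=\frac1n\sum_{i=1}^n\mathbb E[fH_i],\qquad H_i=s(X_i)\,G(T-t)-\langle\Delta,\nabla G(T-t)\rangle. \tag{9}$$

Condition on all records except $X_i$, and write $\mathbb E_i$ for the remaining expectation. Decompose $T-t=z+\zeta$, where $\zeta=\xi(X_i)-t/n$ is bounded and $z$ is fixed. By (8),
$$\begin{aligned}
G(z+\zeta)&=G(z)+\langle\nabla G(z),\zeta\rangle+O(\beta^2)G(z),\\
\nabla G(z+\zeta)&=\nabla G(z)+O(\beta^2)G(z).
\end{aligned}$$
Since $\mathbb E_is=0$ and $\mathbb E_i[s\zeta]=\Delta$, the leading terms of $\mathbb E_iH_i$ cancel. We obtain
$$\mathbb E_iH_i=O(\beta^2)G(z),\qquad H_i=G(z)\big(s(X_i)+O(\beta)\big).$$

Let $f_0$ be the infimum of $f$ over the $i$th record. Stability gives $0\le f-f_0\le(e^\varepsilon-1)f_0$. Split $f=f_0+(f-f_0)$ and use the third identity in (2):
$$|\mathbb E_i[fH_i]|\le f_0G(z)\Big((e^\varepsilon-1)\big(c_0+O(\beta)\big)+O(\beta^2)\Big).$$
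We also have $f_0G(z)\le(1+O(\beta))\,\mathbb E_i[fG(z+\zeta)]$. Substituting both bounds into (9) gives
$$|\partial_\Delta\log Z_f|\le(e^\varepsilon-1)\big(c_0+O(\beta)\big)+O(\beta^2).$$
For $f\equiv1$, the same calculation gives $|\partial_\Delta\log Z_1|=O(\beta^2)$. Thus, for all large $n$, uniformly in $f$, $\Delta$, and $t/n\in U$,
$$|\partial_\Delta\log(Z_f/Z_1)|\le c_1\varepsilon. \tag{10}$$

**Privacy of the whole mechanism.** Let $t,t'$ be totals of adjacent datasets. Then $|D(t)-D(t')|\le1$.

Suppose first that $D(t),D(t')\le n\rho$. For large $n$, the segment from $t/n$ to $t'/n$ lies in $U$. Integrate (10) along this segment and apply (4). The second step followed by $M$ satisfies the $(c_1\varepsilon,c\delta)$-DP inequality on this pair, because
$$\frac{e^{c_1\varepsilon}-1}{e^\varepsilon-1}\to c_1<c.$$
The noisy comparison is $\gamma\varepsilon$-DP. Basic composition gives $(c\varepsilon,c\delta)$.

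Otherwise, both $D(t)$ and $D(t')$ exceed $n\rho-1$. On either input, the probability of an output other than $\bot$ is at most $\frac12e^{-\gamma\varepsilon(n\rho/2-1)}$. For large $n$, the two output laws are therefore within total variation distance $e^{-an\varepsilon}$, where $a=\gamma\rho/4$. This proves part 2. $\square$

### A.4 Proof of Theorem 3

Let $\Gamma$ be the additive group generated by $K-K$, and fix $p_0\in K$. Then $K^{(r)}\subseteq rp_0+\Gamma$. We first prove the standard fact that this is the only restriction on totals away from the boundary.

**Lemma 4.** *Let the family be lattice or continuous, and let $Q$ be a compact subset of the interior of $\operatorname{conv}K$. For all large $r$,*
$$rQ\cap(rp_0+\Gamma)\subseteq K^{(r)}.$$

*Proof.* Choose a finite set $K_0\subseteq K$ whose convex hull contains $Q$ in its interior. Let $R=\sum_{p\in K_0}|p|$. There are $r_1$ and $b\in K^{(r_1)}$ such that
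$$b+z\in K^{(r_1)}\quad\text{for all }z\in\Gamma\text{ with }|z|\le R. \tag{11}$$
In the continuous case, this holds because sums of copies of a ball contain arbitrarily large balls. In the lattice case, there are only finitely many such $z$. Write each as $a_z-b_z$ with $a_z,b_z\in K^{(r_z)}$, and take $b=\sum_zb_z$ and $r_1=\sum_zr_z$.

Now let $t\in rQ\cap(rp_0+\Gamma)$. For large $r$, uniformly in $t$, the point $(t-b)/(r-r_1)$ lies in $\operatorname{conv}K_0$. Multiply its convex weights by $r-r_1$, and round each up or down while preserving their sum. This gives $a\in K^{(r-r_1)}$ with $|t-b-a|\le R$.

Since $t-b-a\in\Gamma$, (11) gives $t-a\in K^{(r_1)}$. Hence $t\in K^{(r)}$. $\square$

**The hypotheses.** Choose $\Delta=\xi(x')-\xi(x)$ such that $s=s_{\theta_0,\Delta}$ satisfies
$$\lambda:=\tfrac12\mathbb E_{\theta_0}|s|>c.$$
Write $\varepsilon=\varepsilon_n$ and $\ell=\lfloor1/\varepsilon\rfloor$, so that $\sqrt n\ll\ell\ll n$. For large $n$, define $\theta_n$ by
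$$m(\theta_n)=m(\theta_0)+\ell\Delta/n.$$
Set $\alpha=e^{-\lambda}/2$.

**A test using the records.** Let $A=\{y:s(y)>0\}$. Differentiating in the mean parameter gives
$$P_{\theta_n}(A)-P_{\theta_0}(A)=\frac\ell n\big(\mathbb E_{\theta_0}[s\mathbf 1_A]+o(1)\big)=\frac\ell n(\lambda+o(1)).$$
Reject when
$$\varepsilon\Big(\sum_i\mathbf 1_A(X_i)-nP_{\theta_0}(A)\Big)+\mathrm{Lap}(1)>\lambda.$$
This test is $\varepsilon$-DP. Since $\varepsilon\sqrt n\to0$, its first term converges in probability to $0$ under $\theta_0$ and to $\lambda$ under $\theta_n$. Its level tends to $\alpha$, and its power tends to $1/2$.

**Tests using only the total.** Draw totals $t_0$ and $t_1$ independently under $\theta_0$ and $\theta_n$. Then
$$z:=t_1-t_0-\ell\Delta\in\Gamma,\qquad |z|=O_P(\sqrt n).$$
Choose integers $r$ with $\sqrt n\ll r\ll\ell$. By the law of large numbers, there are points $b\in K^{(r)}$ with $b/r\to m(\theta_0)$.

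Apply Lemma 4 to a small closed ball around $m(\theta_0)$. With probability tending to one, all of the following hold:
$$t_0+j\Delta-\xi(x)\in K^{(n-1)}\quad(0\le j<\ell),$$
$$t_0+\ell\Delta-b\in K^{(n-r)},\qquad b+z\in K^{(r)}.$$
The first line shows that $t_0+j\Delta$ and $t_0+(j+1)\Delta$ are totals of adjacent datasets. The second shows that $t_0+\ell\Delta$ and $t_1$ are totals of datasets differing in at most $r$ records.

Let $\pi(t)$ be the rejection probability of a $(c\varepsilon,\delta_n)$-DP aggregate test, where $\delta_n=o(\varepsilon)$. Since $\pi$ depends only on the total, we can chain the $\ell+r$ privacy inequalities even though they use different datasets. On the event above,
$$\pi(t_1)\le e^{c\varepsilon(\ell+r)}\big(\pi(t_0)+(\ell+r)\delta_n\big)=e^c\pi(t_0)+o(1).$$
Taking expectations proves part 2. $\square$

### A.5 Proof of Corollary 3

If $K$ is finite, apply Theorem 1.

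Conversely, suppose that a constant $C$ as in statement 1 exists. Theorem 3, with $\varepsilon_n=n^{-3/4}$, implies that $\Lambda(\theta)\le C$ for every $\theta\in\Omega$. In particular, $\xi$ is bounded. In the lattice case, this means that $K$ is finite.

It remains to rule out a bounded continuous family. Since $K-K$ spans $\mathbb R^d$, the bound on $\Lambda$ gives a constant $C_1$ such that
$$\tfrac12\mathbb E_\theta\big|\langle\Sigma_\theta^{-1}v,\ \xi-m(\theta)\rangle\big|\le C_1|v|\qquad\text{for all }v,\theta\in\mathbb R^d.$$
Integrating the derivative of the density along a segment in the convex set $m(\Omega)$ yields
$$\mathrm{TV}(P_\theta,P_{\theta'})\le C_1|m(\theta)-m(\theta')|. \tag{12}$$

Let $p$ be a point of largest norm in the compact support of the law of $\xi$. It is the unique maximizer of $\langle p,\cdot\rangle$ on that support. As $j\to\infty$, the law of $\xi$ under $P_{jp}$ therefore converges weakly to the point mass at $p$, and $m(jp)\to p$.

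By (12), these laws form a Cauchy sequence in total variation. They must then converge to that point mass in total variation. This is impossible, because each of them gives $\{p\}$ probability zero. $\square$
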